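# An Elementary Convergence Proof for Privacy-Preserving Distributed Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the differentially private projected subgradient (DP-PS) algorithm of Ryu and Kim for distributed optimal power flow. Their main result is that the best dual value converges in expectation, in probability, and with probability 1, and that the privacy level changes only the constant in the rate. We give a short, self-contained proof that needs neither stochastic quasi-Fejér sequences nor a martingale convergence theorem. Because the best value is monotone, one estimate in expectation yields all three modes of convergence. For the Polyak step size, a sign observation separates the step size from the noise, and the noise then averages out. This removes a uniform noise margin that the original proof uses implicitly, and it gives a linear rate.

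## I. Introduction

Optimal power flow (OPF) asks for the cheapest generation that meets demand within the limits of an electric grid. In distributed OPF, each zone solves its own subproblem and reports only the variables that it shares with its neighbors. These reports can still reveal local demand [2]. Differential privacy (DP) [3] limits the leakage by adding noise, and one must then show that the noisy algorithm converges. Ryu and Kim [1] introduced DP-PS for this setting. We take their convergence result, Theorems 2–4 of [1], as the main theorem.

Several proof techniques are available. For deterministic step sizes, convergence in expectation comes from a classical telescoping sum, as in the notes of Boyd and Mutapcic [4]. Convergence with probability 1 is commonly obtained from (i) the theory of stochastic quasi-Fejér sequences [5], which [1] uses, (ii) the Robbins–Siegmund theorem [6], as in [7], [8], or (iii) Ville's maximal inequality [10], [11]. The lightest route known to us is that of Hudiani [9, Sec. 3.1], who works with smooth objectives and combines the almost sure summability of a series with the monotonicity of a running minimum.

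The Polyak step size [12] is harder to handle in DP-PS because it depends on the noise that it multiplies. The proof in [1] bounds the noise in the worst case, as in the analysis of deterministic errors [13], [14]. This requires the noise to stay below a threshold by a uniform margin, which the assumption in [1] does not supply.

In this paper we use one telescoping sum for each step-size rule, together with two observations. The first, which is folklore, is that a monotone error with vanishing mean vanishes almost surely. The second is that the Polyak step size multiplies a nonnegative quantity if the noise term is kept together with the progress term. The step size can then be replaced by a lower bound that is known before the noise is drawn. Loizou et al. [15] use the same order of operations for a different stochastic Polyak method. We address three questions:

- Does almost sure convergence of the best value need an argument of its own?
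- Does the Polyak rule converge under the assumption as stated in [1]?
- Which boundedness assumptions can be dropped?

Sections II and III recall the problem and the algorithm. Section IV contains the whole proof of the main theorem (our Theorems 1 and 3). Section V compares it with existing proofs, and Section VI concludes. The appendices prove two supplements on which the main theorem does not depend. Throughout, $[K]:=\{1,\dots,K\}$, and inner products and norms are Euclidean.

## II. Distributed Optimal Power Flow

Each zone $z\in\mathcal Z$ has a cost $f_z$, a demand vector $\bar D_z$, a feasible region $\mathcal F_z(\bar D_z)$, internal variables $x_z$, and shared variables $y_z=(y_{zi})_{i\in C(z)}$. The problem is

$$
\min\ \sum_{z\in\mathcal Z} f_z(x_z)\quad\text{s.t.}\quad (x_z,y_z)\in\mathcal F_z(\bar D_z),\quad y_{zi}=\phi_i,\quad \forall z\in\mathcal Z,\ \forall i\in C(z). \tag{1}
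$$

Relaxing the consensus constraints $y_{zi}=\phi_i$ leads to the maximization of the concave function

$$
H(\lambda):=\sum_{z\in\mathcal Z}\ \min_{(x_z,y_z)\in\mathcal F_z(\bar D_z)}\big\{f_z(x_z)+\langle\lambda_z,y_z\rangle\big\} \tag{2}
$$

over $\Lambda:=\{\lambda:\sum_{z:\,i\in C(z)}\lambda_{zi}=0\ \ \forall i\}$.

As in [1], the minima are attained and the shared variables are bounded, say $|y_{zi}|\le Y_i$. Put $L^2:=\sum_z\sum_{i\in C(z)}Y_i^2$. A minimizer $(x,y)$ at $\lambda$ remains feasible at any $\lambda'$, so

$$
H(\lambda')\le H(\lambda)+\langle y,\lambda'-\lambda\rangle,\qquad \|y\|\le L. \tag{3}
$$

In particular, $H$ is $L$-Lipschitz.

**Remark 1.** We never use convexity of $\mathcal F_z(\bar D_z)$. The results below therefore apply to the dual of alternating current OPF as well as to the duals of its convex relaxations.

## III. Differentially Private Control

DP-PS starts from $\lambda^1=0$. Iteration $k$ has three steps.

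1. Solve the subproblems in (2) at $\lambda^k$ to obtain $y^k$.
2. Release $\tilde y^k:=y^k+\xi^k$, where $\xi^k_{zi}$ is fresh Laplace noise of scale $\bar\Delta^k_{zi}/\bar\epsilon$.
3. With a step size $\alpha_k\ge0$ and a search direction $s^k$, set

$$
\lambda^{k+1}:=\operatorname{Proj}_\Lambda(\lambda^k+\alpha_ks^k). \tag{4}
$$

Here $1/\bar\epsilon$ is the target privacy level. The sensitivity $\bar\Delta^k_{zi}$ is the largest change in $y^k_{zi}$ when $\bar D_z$ is replaced by a neighboring demand vector, that is, when one load changes by at most a given fraction. The output is $H_{\rm best}(\lambda^K):=\max_{k\in[K]}H(\lambda^k)$.

All choices are assumed measurable. Let $\mathbb E_k$ denote expectation conditional on everything computed before $\xi^k$ is drawn, which includes $\lambda^k$ and $y^k$. Then

$$
\mathbb E_k[\xi^k]=0. \tag{5}
$$

**Remark 2 (Privacy).** The privacy inequalities in [1, Theorem 1] concern one coordinate, with the multipliers and noise scales held fixed. They follow from the standard calculation of [3], which we do not simplify. Shifting a Laplace density of scale $b$ by $t$ changes it by a factor of at most $e^{|t|/b}$. For one release this factor is at most $e^{\bar\epsilon}$. For $K$ releases with $K$ times the scale, it is at most $(e^{\bar\epsilon/K})^K=e^{\bar\epsilon}$. Integration gives the same bounds for probabilities.

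## IV. Convergence of DP-PS

Table I lists the three rules of [1]. Rule 2 is a noisy version of Polyak's rule [12], and Rule 3 is a noisy version of the rule of Camerini, Fratta, and Maffioli [16].

**Table I. Step sizes and search directions.**

| Rule | $\alpha_k$ | $s^k$ |
|---|---|---|
| 1 | $a/k$, with $a>0$ | $\tilde y^k$ |
| 2 | $(H(\lambda^\star)-H(\lambda^k))/\Vert s^k\Vert^2$ | $\tilde y^k$ |
| 3 | $(H(\lambda^\star)-H(\lambda^k))/\Vert s^k\Vert^2$ | $\tilde y^k+\zeta_ks^{k-1}$ |

In Rule 3, $s^0=0$ and $\zeta_k=\max\{0,-\chi_k\langle s^{k-1},\tilde y^k\rangle/\|s^{k-1}\|^2\}$ with $\chi_k\in[0,2]$. We read $0/0$ as $0$.

**Assumption 1.** The set $\Lambda$ is closed and convex and contains $\lambda^1$. The function $H$ attains its maximum over $\Lambda$ at $\lambda^\star$. There is a constant $G$ with $\mathbb E\|\tilde y^k\|^2\le G$ for all $k$.

**Remark 3.** This is weaker than what [1] assumes. There $\Lambda$ is taken to be compact and the noise is treated as bounded, so that $\|\tilde y^k\|^2\le G^{\rm U}(\bar\epsilon)$. One may then take $G=G^{\rm U}(\bar\epsilon)$.

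Assumption 1 also covers the subspace $\Lambda$ of Section II and untruncated Laplace noise. If the bounds $|y_{zi}|\le Y_i$ hold for neighboring demands too, then $\bar\Delta^k_{zi}\le2Y_i$. Laplace noise of scale $b$ has variance $2b^2$, so $G=L^2(1+8/\bar\epsilon^2)$ is admissible.

We abbreviate the distance, the gap, and the error term by

$$
r_k:=\|\lambda^k-\lambda^\star\|,\qquad g_k:=H(\lambda^\star)-H(\lambda^k),\qquad e_k:=\langle s^k-y^k,\lambda^k-\lambda^\star\rangle.
$$

The quantity to be controlled is

$$
\delta_K:=H(\lambda^\star)-H_{\rm best}(\lambda^K)=\min_{k\in[K]}g_k,
$$

which is nonnegative and nonincreasing in $K$. The first lemma is the usual one-step estimate for subgradient methods.

**Lemma 1.** *For every $k$,*

$$
\langle s^k,\lambda^k-\lambda^\star\rangle\le e_k-g_k, \tag{6}
$$

$$
r_{k+1}^2\le r_k^2-2\alpha_k(g_k-e_k)+\alpha_k^2\|s^k\|^2. \tag{7}
$$

*Proof.* Inequality (6) is (3) with $\lambda=\lambda^k$ and $\lambda'=\lambda^\star$. Projection onto $\Lambda$ does not increase the distance to $\lambda^\star$, so $r_{k+1}^2\le\|\lambda^k-\lambda^\star+\alpha_ks^k\|^2$. Expand the square and use (6). ∎

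**Lemma 2.** *If $X_1\ge X_2\ge\dots\ge0$ and $\mathbb E[X_K]\to0$, then $X_K\to0$ with probability 1, and hence in probability.*

*Proof.* The limit $X$ satisfies $0\le X\le X_K$ for every $K$. Thus $\mathbb E[X]=0$, and $X=0$ with probability 1. ∎

### 1) Rule 1

Since $r_{k+1}\le r_k+\alpha_k\|\tilde y^k\|$ and $g_k\le Lr_k$, every term in (7) is integrable. The step size is deterministic, and $\mathbb E[e_k]=0$ by (5). Taking expectations in (7) and summing over $k\in[K]$ gives

$$
\mathbb E[r_{K+1}^2]+2\sum_{k=1}^K\alpha_k\mathbb E[g_k]\le r_1^2+G\sum_{k=1}^K\alpha_k^2. \tag{8}
$$

**Theorem 1.** *Under Assumption 1 and Rule 1, $H_{\rm best}(\lambda^K)\to H(\lambda^\star)$ in expectation, in probability, and with probability 1. Moreover,*

$$
\mathbb E[\delta_K]\le\frac{r_1^2+G\sum_{k=1}^K\alpha_k^2}{2\sum_{k=1}^K\alpha_k}\le\frac{r_1^2+2a^2G}{2a\ln(K+1)}. \tag{9}
$$

*Proof.* Use $g_k\ge\delta_K$ in (8) to obtain (9), and apply Lemma 2 to $\delta_K$. ∎

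With $G=G^{\rm U}(\bar\epsilon)$, this proves Theorems 2 and 3 of [1], including the rate $\mathcal O(G^{\rm U}(\bar\epsilon)/\log K)$.

Those theorems are stated for the best value. The quasi-Fejér argument in [1] also yields convergence of the multipliers as a by-product. We recover that too, by stopping the same telescoping sum.

**Theorem 2.** *Under Assumption 1 and Rule 1, $\lambda^k$ converges with probability 1 to a maximizer of $H$ over $\Lambda$.*

*Proof.* See Appendix A. ∎

### 2) Rule 2

We use Assumption 2 of [1], with its strict inequality relaxed to a weak one.

**Assumption 2.** There is $\mu>0$ such that

$$
\mu\|\lambda-\lambda^\star\|\le H(\lambda^\star)-H(\lambda)\quad\text{for all }\lambda\in\Lambda, \tag{10a}
$$

$$
\|s^k-y^k\|\le\mu/2\quad\text{for all }k,\text{ with probability 1}. \tag{10b}
$$

Let $\hat G>0$ be any constant with $\|s^k\|^2\le\hat G$ for all $k$. One may always take $(L+\mu/2)^2$, and in the setting of [1] one may take $G^{\rm U}(\bar\epsilon)$.

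By the Cauchy–Schwarz inequality, Assumption 2 gives $2|e_k|\le\mu r_k\le g_k$. In particular,

$$
g_k-2e_k\ge0. \tag{11}
$$

By (6) and (11), $s^k\ne0$ whenever $g_k>0$. The step size is therefore well defined, and it satisfies $\alpha_k\|s^k\|^2=g_k$ and $\alpha_k\ge g_k/\hat G$. Now (7) and (11) give

$$
r_{k+1}^2\ \le\ r_k^2-\alpha_k(g_k-2e_k)\ \le\ r_k^2-\frac{g_k}{\hat G}\,(g_k-2e_k). \tag{12}
$$

Thus $r_k$ is nonincreasing, and $g_k$ and $e_k$ are bounded. Unlike $\alpha_k$, the factor $g_k/\hat G$ is known before $\xi^k$ is drawn. Hence $\mathbb E[g_ke_k]=0$ by (5), and

$$
\mathbb E[r_{k+1}^2]\le\mathbb E[r_k^2]-\mathbb E[g_k^2]/\hat G. \tag{13}
$$

**Theorem 3.** *Under Assumptions 1 and 2 and Rule 2, $H_{\rm best}(\lambda^K)\to H(\lambda^\star)$ and $\lambda^K\to\lambda^\star$ in expectation, in probability, and with probability 1. Moreover,*

$$
\mathbb E[\delta_K]\le r_1\sqrt{\hat G/K},\qquad \mathbb E[r_{K+1}^2]\le r_1^2\exp(-\mu^2K/\hat G). \tag{14}
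$$

*Proof.* Summing (13) and using $g_k\ge\delta_K$ gives $K(\mathbb E[\delta_K])^2\le K\,\mathbb E[\delta_K^2]\le\hat Gr_1^2$. Using $g_k\ge\mu r_k$ in (13) instead gives

$$
\mathbb E[r_{k+1}^2]\le(1-\mu^2/\hat G)\,\mathbb E[r_k^2]\le\exp(-\mu^2/\hat G)\,\mathbb E[r_k^2].
$$

This proves (14). Apply Lemma 2 to $\delta_K$ and to $r_K^2$. ∎

Unless $\lambda^1=\lambda^\star$, inequality (13) at $k=1$ forces $\mu^2\le\hat G$, so $\sqrt{\hat G}\le\hat G/\mu$. The first bound in (14) therefore implies the rate $\mathcal O(G^{\rm U}(\bar\epsilon)/\sqrt K)$ of [1, Theorem 4]. This completes the proof of the main theorem. Since $g_k\le Lr_k$, the second bound shows that the expected gap in fact decays geometrically.

**Remark 4.** Condition (10b), which we inherit from [1], is restrictive. It allows symmetrically truncated noise, but Laplace noise of positive scale violates it with positive probability.

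One may instead read (10b) as a condition on the sample path. Our proof covers this reading too. Replace $\xi^k$ by $0$ whenever $\|\xi^k\|>\mu/2$. Symmetry preserves (5), so Theorem 3 applies to the modified run. The two runs coincide on the event that the original noise satisfies (10b) for all $k$, so the original run converges almost surely on that event.

**Remark 5.** Proposition 1 of [1] drops Assumption 2 and works with $0<\|s^k\|^2\le\hat G$ and a constant $M$ that bounds $2\alpha_ke_k$. In that case (7) gives $r_{k+1}^2\le r_k^2-g_k^2/\hat G+M$. Summing gives $\delta_K^2\le\hat G(M+r_1^2/K)$ on every sample path, which implies that proposition.

### 3) Rule 3

The derivation of (12) did not use the form of $s^k$, so (12) holds under Rule 3 as well. If $\zeta_k>0$, then $s^k$ is obtained from $\tilde y^k$ by multiplying its component along $s^{k-1}$ by $1-\chi_k\in[-1,1]$. Thus $\|s^k\|\le\|\tilde y^k\|$, and $\hat G=G^{\rm U}(\bar\epsilon)$ remains admissible. However, $e_k$ need no longer have mean zero.

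**Theorem 4.** *Let Assumptions 1 and 2 hold under Rule 3. Suppose that either*

*(i) $\|s^k-y^k\|\le\theta\mu/2$ for all $k$ and some constant $\theta<1$, or*

*(ii) the noise vanishes, in which case put $\theta:=0$.*

*Then the conclusions of Theorem 3 hold with $\hat G/(1-\theta)$ in place of $\hat G$.*

*Proof.* See Appendix B. ∎

For Rule 3, [1] states no theorem and notes that its argument for Rule 2 carries over. Case (i) is the margin that this argument uses. Case (ii) is the only way in which exact Laplace noise can be bounded by a constant, as [1] assumes. Section V shows that for general bounded noise the margin cannot simply be omitted.

## V. Comparison with Existing Proofs

### 1) Steps Removed

Table II summarizes the differences.

**Table II. Ingredients of the proofs.**

| Step | Existing proofs | This paper |
|---|---|---|
| Convergence with probability 1 | Quasi-Fejér theorem and a subsequence [1], [5]; Robbins–Siegmund theorem [7], [8]; summability of a random series [9] | Lemma 2 |
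| Convergence in probability | A separate application of Markov's inequality [1], [4] | Lemma 2 |
| Noise under Rule 2 | Worst-case bound with a uniform margin [1] | Mean zero after (12) |
| Hypotheses under Rule 1 | Compact $\Lambda$ and bounded noise [1] | Closed $\Lambda$ and a second moment |

For Rule 1, the sum (8) is the textbook one, and the saving lies entirely in what follows it. The saving is a whole convergence theorem relative to [1], [7], [8], but only a small step relative to the technique of [9]. For Rule 2, the single line (12) replaces the worst-case estimate and proves more. We know of no earlier complete proof under Assumption 2 as stated.

### 2) Why a Worst-Case Bound Is Not Enough

Appendix D of [1] bounds $1-2\|s^k-y^k\|/\mu$ below by a positive constant, although the assumption there makes it positive only for each $k$ separately. The following example shows that (10), even with strict inequality, does not by itself force convergence.

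Let $\Lambda=[0,2]$ and $H(\lambda)=-|\lambda-1|$, so that $\mu=1$, and let $y^k=\operatorname{sign}(1-\lambda^k)$. Use Rule 3 with $\chi_k=(k^2-1)/(2k^2-1)<1/2$. Let $\xi^1=\pm1/4$ with equal probability, and let $\xi^k=0$ for $k\ge2$.

If $\xi^1=1/4$, then $\lambda^2=4/5$, $\lambda^3=1$, and $s^k=y^k$ for all $k\ge2$.

If $\xi^1=-1/4$, then $\lambda^2=4/3$. By induction, for every $k\ge2$ the signs of $y^k$ and $s^{k-1}$ differ, $s^k=(1-\chi_k)y^k$, and the step of length $r_k/(1-\chi_k)$ crosses the optimum. Consequently,

$$
r_{k+1}=\frac{\chi_k}{1-\chi_k}\,r_k=\Big(1-\frac1{k^2}\Big)r_k,\qquad \delta_K\to\frac13\prod_{k\ge2}\Big(1-\frac1{k^2}\Big)=\frac16.
$$

In both cases $|s^k-y^k|<\mu/2$ for every $k$, yet convergence fails with probability $1/2$. A proof must therefore use more than the size of $s^k-y^k$. Ours uses its zero mean under Rule 2.

## VI. Conclusion

We proved the convergence theorem for DP-PS from the one-step distance estimate, the zero mean of the noise, and the monotonicity of the best value. Under Rule 1, the proof allows untruncated Laplace noise and an unbounded set of multipliers. Under Rule 2, it needs no uniform noise margin and gives a linear rate. Convergence of Rules 2 and 3 to the optimum without the noise bound (10b) is not proved in [1] or here.

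## Appendix A. Proof of Theorem 2

We show that the multipliers come close to a maximizer and are then unlikely to leave it. This is the strategy of [10], [11]. The stopping argument is the classical one behind the maximal inequalities of Kolmogorov and Ville.

Let $\Lambda^\star$ be the closed convex set of maximizers, and let $d(\lambda)$ be the distance from $\lambda$ to $\Lambda^\star$. For every $\eta>0$ there is a constant $C_\eta\ge0$ such that

$$
d(\lambda)\le\eta+\eta\|\lambda-\lambda^\star\|^2+C_\eta\big(H(\lambda^\star)-H(\lambda)\big),\qquad\forall\lambda\in\Lambda.
$$

The first term suffices if $d(\lambda)\le\eta$, and the second suffices if $\|\lambda-\lambda^\star\|\ge1/\eta$. All other points lie in the compact set $\{\lambda\in\Lambda: d(\lambda)\ge\eta,\ \|\lambda-\lambda^\star\|\le1/\eta\}$, on which $d$ is bounded and the gap is bounded away from zero.

By (8), $\mathbb E[r_n^2]$ is bounded and $\liminf_n\mathbb E[g_n]=0$. Since $\eta$ is arbitrary,

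$$
\liminf_{n\to\infty}\mathbb E[d(\lambda^n)]=0. \tag{15}
$$

Fix $n$ and $\rho>0$, and put $w:=\operatorname{Proj}_{\Lambda^\star}(\lambda^n)$. Let $\tau$ be the first $k\ge n$ with $\|\lambda^k-w\|>\rho$, or $\infty$ if there is none. For $k\ge n$, define

$$
u_k:=\begin{cases}\|\lambda^k-w\|^2,&k<\tau,\\ \rho^2,&k\ge\tau.\end{cases}
$$

Then $u_n\le\rho\,d(\lambda^n)$. Also $u_{k+1}\le\|\lambda^{k+1}-w\|^2$ if $k<\tau$, and $u_{k+1}=u_k$ otherwise. Lemma 1 holds with any maximizer in place of $\lambda^\star$, so

$$
u_{k+1}\le u_k+2\alpha_k\mathbf 1_{\{k<\tau\}}\langle\xi^k,\lambda^k-w\rangle+\alpha_k^2\|\tilde y^k\|^2.
$$

Both $w$ and the event $\{k<\tau\}$ are determined before $\xi^k$ is drawn, so the middle term has mean zero. Summing gives, for every $m\ge n$,

$$
\rho^2\,\mathbb P\{\tau\le m\}\le\mathbb E[u_m]\le\rho\,\mathbb E[d(\lambda^n)]+G\sum_{k\ge n}\alpha_k^2.
$$

The right-hand side does not depend on $m$, and by (15) a suitable $n$ makes it arbitrarily small. Hence, with probability 1, some tail of $\{\lambda^k\}$ lies in a ball of radius $\rho$ centered in $\Lambda^\star$. Taking $\rho=1,\frac12,\frac13,\dots$ shows that, with probability 1, the sequence is Cauchy and its limit lies in $\Lambda^\star$. ∎

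## Appendix B. Proof of Theorem 4

It suffices to show that $2e_k\le\theta g_k$ for all $k$. Then (12) gives (13) with $\hat G/(1-\theta)$ in place of $\hat G$, and the proof of Theorem 3 applies.

In case (i), $2e_k\le\theta\mu r_k\le\theta g_k$.

In case (ii), we use the induction of [16]. Put $p_k:=\langle s^{k-1},\lambda^k-\lambda^\star\rangle$, so that $p_1=0$ and $e_k=\zeta_kp_k$. By (6) and $\|\lambda^{k+1}-\lambda^k\|\le\alpha_k\|s^k\|$,

$$
p_{k+1}=\langle s^k,\lambda^k-\lambda^\star\rangle+\langle s^k,\lambda^{k+1}-\lambda^k\rangle\le e_k-g_k+\alpha_k\|s^k\|^2=\zeta_kp_k.
$$

Since $\zeta_k\ge0$, it follows that $p_k\le0$, and hence $e_k\le0$, for all $k$. ∎
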